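# Scale-free variable importance for heterogeneous causal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effect variable importance measures (TE-VIMs) change when the outcome is transformed, say from a count to its logarithm. We ask what it means for covariates to be important on every outcome scale, and how hard this is to learn. For discrete outcomes or covariates, either some increasing transformation removes their importance, or they can be used to reallocate a fixed supply of treatment so that the whole outcome distribution improves. In general, a TE-VIM minimised over scales is exactly the squared rate at which reallocation saves treatment with no loss on any scale. We estimate this minimum at the root-$n$ rate, and efficiently when the minimising scale is unique. The estimated objective is not convex, but any stationary point suffices. Finally we determine, up to logarithms, the cost of not knowing the scale when testing for heterogeneity. In a trial with $N$ strata, the detection limit rises from $\sqrt N/n$ to $\{\sqrt N+\min(N,n^{1/3})\}/n$.

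## 1 Introduction

Whether a covariate modifies a treatment effect depends on how the outcome is recorded. A drug that raises every patient's CD4 count by 10% has a constant effect on the log count. Its effect on the count itself varies with every predictor of that count. Summaries of heterogeneity inherit this dependence.

Let $\tau(x)=E(Y^1-Y^0|X=x)$ be the conditional average treatment effect (CATE), and let $X_{-s}$ be the covariates outside an index set $s$. Hines, Diaz-Ordaz and Vansteelandt (2022) measure the importance of $X_s$ by

$$\Theta_s=E[\mathrm{var}\{\tau(X)|X_{-s}\}],\qquad \Psi_s=\Theta_s/\Theta_p .$$

Here $p$ stands for the full index set, so that $\Theta_p=\mathrm{var}\{\tau(X)\}$. They also consider $\Lambda=\Theta_p/\tau_p^2$, where $\tau_p$ is the average treatment effect (ATE), because it bounds the probability of a negative CATE when $\tau_p>0$. Subsequent work covers targeted estimation (Li et al., 2023), survival outcomes (Ziersen and Martinussen, 2024), and inference at zero importance (Morzywołek et al., 2025; Yu, 2026). In each case the outcome scale is given in advance. The ratios $\Psi_s$ and $\Lambda$ are unchanged by affine transformations of the outcome, but generally not by others.

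We study the part of a TE-VIM that no choice of scale can remove, defined as the infimum of $\Lambda\Psi_s$ over monotone transformations of the outcome. This quantity has an exact interpretation in terms of treatment policies, as do the statements that $\Psi_s$ exceeds a given value, or that one covariate outranks another, on every scale. We have not found this estimand, or these characterisations of TE-VIMs, in earlier work.

Section 2 gives the characterisations (Theorems 1 and 2), an estimator and algorithm (Theorem 3), and minimax testing rates (Theorem 4). Section 3 has worked examples. Section 4 discusses earlier work and shows that scale-free rankings are computationally hard to verify. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivating the estimand

We observe $n$ iid copies of $Z=(Y,A,X)$, with $A$ binary, and assume consistency, conditional exchangeability and positivity. Write $\pi(x)=E(A|X=x)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(P)$.

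A *scale* is a nondecreasing function $g$ with $E\{g(Y^a)^2\}<\infty$ for $a=0,1$. A superscript $g$ indicates that the outcome is $g(Y)$:

$$\mu^g(a,x)=E\{g(Y)|A=a,X=x\},\qquad \tau^g=\mu^g(1,\cdot)-\mu^g(0,\cdot),\qquad \tau^g_s=E(\tau^g|X_{-s}).$$

Put $r^g=\tau^g-\tau_s^g$, so that $\Theta_s(g)=\|r^g\|^2$. Fix a convex set $\mathcal G$ of scales, for example all scales or all concave scales, at least one of which has a positive ATE. Our estimand is

$$\Lambda_s^*=\inf\{\Lambda_s(g):g\in\mathcal G,\ \tau_p^g>0\},\qquad \Lambda_s(g)=\frac{\Theta_s(g)}{(\tau_p^g)^2}. \tag{1}$$

A *policy* treats a patient with probability $d(X)$. Changing it from $d$ to $d+u$ adds $\langle u,\tau^g\rangle$ to the population mean of $g(Y)$. For two changes $h$ and $u$, write

$$h\succeq u\quad\text{if}\quad\langle h,\tau^g\rangle\ge\langle u,\tau^g\rangle\ \text{ for all }g\in\mathcal G .$$

When $\mathcal G$ contains all scales, this says that the outcome under $d+h$ stochastically dominates the outcome under $d+u$.

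A *reallocation* based on $X_s$ is a change in

$$H_s=\{h\in L_2(P_X):E(h|X_{-s})=0\}.$$

It moves treatment between patients who share the same $X_{-s}$, and keeps the treated fraction in each such stratum fixed. We regard changes as directions. A small multiple of a bounded change can be added to any policy that is bounded away from 0 and 1.

**Theorem 1.** *Let $u\in L_2(P_X)$ and $c\ge0$. There is an $h\in H_s$ with $\|h\|\le c$ and $h\succeq u$ if and only if*

$$\langle u,\tau^g\rangle\le c\,\Theta_s(g)^{1/2}\quad\text{for all }g\in\mathcal G. \tag{2}$$

*Consequently:*

*(a) Identifying a number $\delta$ with a constant change,*

$$\sqrt{\Lambda_s^*}=\max\{\delta\ge 0:\ h\succeq\delta\text{ for some }h\in H_s\text{ with }\|h\|\le1\}.$$

*If the infimum in (1) is positive and attained at $g^*$, the unique optimal $h$ is $r^{g^*}/\|r^{g^*}\|$.*

*(b) Let $\psi>0$. Then $\Theta_s(g)\ge\psi\,\Theta_{s'}(g)$ for all $g\in\mathcal G$ if and only if, for every $u\in H_{s'}$, some $h\in H_s$ satisfies $h\succeq u$ and $\|h\|\le\psi^{-1/2}\|u\|$.*

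With the optimal $h$ in (a), the change $\epsilon(h-\sqrt{\Lambda_s^*})$ lowers the treated fraction by $\epsilon\sqrt{\Lambda_s^*}$ in every stratum of $X_{-s}$, and is no worse on any scale. No reallocation of norm $\epsilon$ saves more. Thus the CATE on the scale where $X_s$ looks least important supplies a targeting rule that works on all scales.

Part (b) with $s'=p$ characterises the claim that $\Psi_s\ge\psi$ on every scale. With $\psi=1$, it says that $X_s$ ranks at least as high as $X_{s'}$ on every scale exactly when each reallocation based on $X_{s'}$ can be matched by one, no larger, based on $X_s$.

Part (a) also sharpens the Chebyshev bound of Hines et al. (2022). Suppose that withholding treatment on a covariate set $B$ of probability $\beta$ is no worse than treating everyone, on any scale in $\mathcal G$. Then $\beta-1_B\succeq\beta$, so $\beta\le\Lambda_p^*/(1+\Lambda_p^*)$. For a single scale and $B=\{\tau\le0\}$ this is Cantelli's inequality.

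We next ask when importance can be removed exactly. The gain from $h$ in the probability of exceeding $t$ is

$$\Gamma_h(t)=E[h(X)\{P(Y^1>t|X)-P(Y^0>t|X)\}].$$

**Theorem 2.** *(a) If $X$ or $Y$ takes finitely many values, exactly one of the following holds.*

- *(i) Some strictly increasing scale has $\Theta_s(g)=0$.*
- *(ii) Some bounded $h\in H_s$ has $\Gamma_h(t)\ge0$ for all $t$, with strict inequality for some $t$.*

*(b) Let $X$ and $Y$ be arbitrary, and let $\mathcal G$ consist of $[0,1]$-valued scales and be closed under pointwise limits. Then either some $g\in\mathcal G$ has $\Theta_s(g)=0$, or some bounded $h\in H_s$ has $\inf_{g\in\mathcal G}\langle h,\tau^g\rangle>0$, but not both.*

The finiteness condition in (a) cannot simply be dropped. Let $X$ have support $\{0,1,\dots\}$, with $Y^a=1-2^{-X-a}$ and $s=p$. Then (i) would need infinitely many equal positive increments of $g$ within $[0,1]$. Statement (ii) would need a nonzero $h\ge0$ with mean zero. Both fail.

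### 2.2 Efficient estimation

We cross-fit with a fixed number of equal folds. All conditions on working models are understood to hold for each fold.

**(B0)** $\mathcal G$ is as in Theorem 2(b), and $\tau_p^g\ge a_0>0$ for all $g\in\mathcal G$.

**(B1)** $\sup_g\|\hat\tau^g-\tau^g\|$ and $\sup_g\|\hat\tau_s^g-\tau_s^g\|$ are $o_P(n^{-1/4})$, and $\hat\tau_s^g$ depends only on $x_{-s}$.

**(B2)** For $a=0,1$, let $e_a^g=\hat\mu^g(a,\cdot)-\mu^g(a,\cdot)$. Then $\|\hat\pi-\pi\|$ and $\sup_g\|e_a^g\|$ are $o_P(1)$, and $\sup_g\|(\hat\pi-\pi)e_a^g\|=o_P(n^{-1/2})$.

**(B3)** $\pi$ and $\hat\pi$ are uniformly bounded away from 0 and 1. Each of $\hat\mu^g(a,x)$, $\hat\tau^g(x)$ and $\hat\tau^g_s(x)$ is the integral of $g$ against a signed measure that does not depend on $g$ and has uniformly bounded total variation.

The main example of $\mathcal G$ is the *window class*: all scales equal to 0 for $y\le t_0$ and to 1 for $y\ge t_1$. For an ordinal outcome with lowest level $t_0$ and highest level $t_1$, this contains every nonconstant scale up to an affine map.

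Conditions (B1) and (B2) are uniform versions of those in Hines et al. (2022). Since $g=\int_0^1 1(g>v)\,dv$, it is enough that they hold uniformly over dichotomised outcomes. The linearity in (B3) holds, for instance, for local averaging methods whose weights are shared across scales.

Let $P_n$ denote the sample mean, and define the pseudo-outcome

$$\varphi^g(z)=\{g(y)-\mu^g(a,x)\}\frac{a-\pi(x)}{\pi(x)\{1-\pi(x)\}}+\mu^g(1,x)-\mu^g(0,x).$$

With $\hat\varphi^g$ its plug-in estimate, the estimators for a fixed scale are

$$\hat\Theta_s(g)=P_n\{(\hat\varphi^g-\hat\tau_s^g)^2-(\hat\varphi^g-\hat\tau^g)^2\},\qquad \hat\Lambda_s(g)=\frac{\hat\Theta_s(g)}{(P_n\hat\varphi^g)^2}.$$

The influence curve (IC) of $\Lambda_s(g)$ is

$$\phi^g=\frac{(\varphi^g-\tau_s^g)^2-(\varphi^g-\tau^g)^2-\Lambda_s(g)\tau_p^g(2\varphi^g-\tau_p^g)}{(\tau_p^g)^2}.$$

One might choose the scale from the fitted CATEs and only then apply $\hat\Lambda_s$. This can lose the root-$n$ rate. Let $X=\pm1$ with equal probability, let $Y\in[0,1]$, and use the window class on $[0,1]$. For $0\le t<1$, let

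$$P(Y^a>t|x)=(1-t)/4+a\{1/2+x\,b(t)\},\qquad b(t)=(1+t^4)/20 .$$

The minimising scale dichotomises at $t=0$. A learner that replaces $b(t)$ by $b(t)-n^{-1/3}t$ satisfies (B1), but selects $t\asymp n^{-1/9}$. The resulting bias has order $n^{-4/9}$.

We therefore minimise after debiasing. The map $\hat\Theta_s$ is a quadratic form in $g$, with symmetric bilinear form $\hat Q$. Minimising $\hat\Lambda_s$ means minimising this form over

$$\hat{\mathcal C}=\{g/P_n\hat\varphi^g:g\in\mathcal G\}.$$

This set is convex when all the denominators are positive, which has probability tending to one. The form may be indefinite, and indefinite quadratic programming is NP-hard in general. However, a global minimum is not needed. Call $\hat g$ *$\eta$-stationary* if $\hat f=\hat g/P_n\hat\varphi^{\hat g}$ satisfies

$$\hat Q(\hat f,f-\hat f)\ge-\eta\quad\text{for all }f\in\hat{\mathcal C}.$$

**Theorem 3.** *Assume (B0)–(B3), and let $\mathcal G^*$ be the set of minimisers in (1), which is nonempty. Let $\hat g$ be any $\eta_n$-stationary scale with $\eta_n=o(n^{-1/2})$, and put $\hat\Lambda_s^*=\hat\Lambda_s(\hat g)$.*

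*(a) We have*

$$\hat\Lambda_s^*-\Lambda_s^*=\inf_{g\in\mathcal G^*}P_n\phi^g+o_P(n^{-1/2})=O_P(n^{-1/2}).$$

*(b) If the minimiser $g^*(Y)$ is almost surely unique, then $\phi^{g^*}$ is the nonparametric efficient IC of $\Lambda_s^*$, and $\hat\Lambda_s^*$ is asymptotically normal and efficient.*

*(c) Suppose $\|\phi^g\|>0$ for all $g\in\mathcal G^*$, without assuming uniqueness. Let $\hat\sigma^2=P_n(\hat\phi^{\hat g})^2$ be the plug-in variance estimate, and let $\alpha\le1/2$. Then the lower confidence bound $\hat\Lambda_s^*-z_{1-\alpha}\hat\sigma n^{-1/2}$ has asymptotic coverage at least $1-\alpha$.*

No convergence rate is required of $\hat g$, and the lower bound needs no correction for searching over scales.

Stationarity suffices because the IC of $\Theta_s$ degenerates at zero importance. The curvature of the objective in a direction $f$ is $\hat\Theta_s(f)$, itself an estimated importance. Where the true curvature is near zero, so is its sampling variance. Any negative curvature is therefore $o_P(n^{-1/2})$.

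### 2.3 Proposed learning algorithm

**Algorithm 1**

1. Cross-fit the working models and form $\hat Q$ and $\hat{\mathcal C}$. Choose any $f\in\hat{\mathcal C}$.
2. Find $f'\in\hat{\mathcal C}$ minimising $\hat Q(f,f')$.
3. If $\hat Q(f,f'-f)\ge-1/n$, return $\hat\Lambda_s^*=\hat\Theta_s(f)$.
4. Otherwise replace $f$ by a minimiser of $\hat\Theta_s$ on the segment from $f$ to $f'$, and go to Step 2.

This is the Frank–Wolfe method. For the window class, Step 2 minimises a ratio of linear functionals, so it is a search over a single cut-point. No model is refitted. With probability tending to one the algorithm stops within $O(n^2)$ passes (Appendix B.2), and Theorem 3 applies to its output.

### 2.4 Testing for zero importance

When $\Lambda_s^*=0$, the ICs in Theorem 3(a) vanish and faster rates are possible. Here an unknown scale has a polynomial cost.

Consider a trial with $\pi=1/2$, with $X$ uniform on $N$ strata, and with $Y\in[0,1]$. Take $s=p$, let $\mathcal G$ be the window class on $[0,1]$, and allow every outcome law for which $\tau_p^g\ge1/4$ on $\mathcal G$. Let $\rho(n,N)$ be the infimum of those $\rho$ for which some test of

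$$H_0:\Lambda_p^*=0\qquad\text{against}\qquad H_1:\Lambda_p^*\ge\rho$$

has worst-case type I and type II error probabilities summing to at most $1/4$. The null says that the CATE is constant on some scale.

**Theorem 4.** *Let $2\le N\le n^2$ and $k=\min(N,n^{1/3})$. There are absolute constants $c,C>0$ such that*

$$c\,\frac{\sqrt N+k/\log^4(2k)}{n}\le\rho(n,N)\le C\,\frac{\sqrt N+k}{n}.$$

*The corresponding limit for a single known scale has order $\sqrt N/n$. Moreover, there is an estimated reallocation $\hat h\in H_p$ such that, whenever $\Lambda_p^*\ge C(\sqrt N+k)/n$,*

$$P\{\langle\hat h,\tau^g\rangle>0\text{ for all }g\in\mathcal G\}\ge7/8 .$$

An unknown scale thus costs only a constant factor when $N\ge n^{2/3}$. With $N\asymp n^{1/3}$, it moves the detection limit from $n^{-5/6}$ to $n^{-2/3}$, up to logarithms. At the rate in the upper bound, the trial can also find a reallocation that improves outcomes at every threshold.

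## 3 Worked examples

**Three strata.** Let $Y\in\{0,1,2\}$ and take three equally likely strata. Suppose the effects of treatment on $P(Y\ge1)$ and $P(Y\ge2)$ are

$$(0.4,0.1),\qquad(0.1,0.4),\qquad(0.2,0.2).$$

Any two strata have equal CATEs on some strictly increasing scale, so each pairwise contrast could be dismissed as an artefact. Yet moving treatment from two patients in the third stratum to one patient in each of the others gains $(0.1,0.1)$. No scale therefore equalises all three. Here $\Lambda_p^*=1/98$, attained by equally spaced scores. Either dichotomisation gives $2/7$, which is 28 times as large.

**Gaussian noise.** Let $Y=\mu(A,X)+\varepsilon$, with independent Gaussian $\varepsilon$ and smooth $\mu$. Then

$$\tau^g(x)=G\{\mu(1,x)\}-G\{\mu(0,x)\},\qquad G(v)=E\,g(v+\varepsilon),$$

and $G$ is strictly increasing for every bounded nonconstant scale. Suppose $\partial_j\mu(0,\cdot)$ and $\partial_j\mu(1,\cdot)$ have opposite signs on a box where $X$ has positive density. Then all the $\tau^g$ are strictly monotone in $x_j$ on that box, in the same direction. Moving treatment in that direction improves outcomes at every threshold.

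In the simulation model of Hines et al. (2022), at $x=(0.9,-0.15)$, these derivatives are $(-1.15,3.8)$ for $j=1$ and $(0.3,-8/15)$ for $j=2$. No change of scale removes the importance of either covariate.

## 4 Related work and extensions

Removing interactions by transformation is an old subject; see Kruskal (1965), Loftus (1978) and the review by Berrington de González and Cox (2007). That literature largely concerns response surfaces and additive models, for which Scott (1964) used linear inequalities to characterise additivity. Our setting leaves the conditional outcome distributions unrestricted. Roth and Sant'Anna (2023) ask a related invariance question about parallel trends. On a fixed scale, Sanchez-Becerra (2023) bounds the gain from targeting by the standard deviation of the CATE.

The separation arguments behind Theorems 1 and 2 are classical. They have counterparts in stochastic dominance (Fishburn, 1974), random assignment (McLennan, 2002) and asset pricing (Hansen and Jagannathan, 1991). Theorem 2(a) is a one-period no-arbitrage theorem in which thresholds play the role of states, and we prove it by the method of Rogers (1994).

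The passage from a uniform expansion to an optimal value in Theorem 3 follows Shapiro (1991). Loh and Wainwright (2015) show in other models that stationary points of nonconvex objectives can be statistically adequate. The iteration bound is the usual one (Lacoste-Julien, 2016).

In Theorem 4, the rate $\sqrt N/n$ is the standard detection rate (Ingster and Suslina, 2003). The additional term comes from embedding a test of monotonicity in the trial. We bound it by moment matching, as Juditsky and Nemirovski (2002) and Blanchard et al. (2018) do for known convex null sets in Gaussian models. In our upper bound, the convex set $\{r^g:g\in\mathcal G\}$ is itself unknown.

One might also wish to check that a ranking holds on every scale. Unlike computing (1), which is a convex problem, this is hard even when the distribution is known.

**Proposition 5.** *Consider two independent finite covariates and an outcome in $\{0,\dots,L\}$, with a given rational probability table. Deciding whether $\Theta_1(g)\ge\Theta_2(g)$ for all scales is co-NP-complete. For each $L\ge2$ there is also a law under which $\Theta_1(g)>\Theta_2(g)$ for every nonconstant scale that merges two outcome levels, while $\Theta_1<\Theta_2$ for the original outcome.*

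## 5 Conclusion

Covariates that are important on every scale are those that can be used to improve the whole outcome distribution with a fixed supply of treatment, in the senses made precise by Theorems 1 and 2. The estimand $\Lambda_s^*$ measures this, and can be estimated with the pseudo-outcome methods already used for TE-VIMs. Our inference results require bounded scales on which the ATE is bounded away from zero. We have not closed the logarithmic gap in Theorem 4, and we have not studied finite-sample performance numerically.

## References

Berrington de González, A. and Cox, D. R. (2007). Interpretation of interaction: a review. *Annals of Applied Statistics*, 1.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12.

Fishburn, P. C. (1974). Convex stochastic dominance with continuous distribution functions. *Journal of Economic Theory*, 7.

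Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*, 99.

Hines, O., Diaz-Ordaz, K. and Vansteelandt, S. (2022). Variable importance measures for heterogeneous causal effects. arXiv:2204.06030.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30.

Kruskal, J. B. (1965). Analysis of factorial experiments by estimating monotone transformations of the data. *Journal of the Royal Statistical Society B*, 27.

Lacoste-Julien, S. (2016). Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

Li, H. et al. (2023). Targeted learning on variable importance measure for heterogeneous treatment effect. arXiv:2309.13324.

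Loftus, G. R. (1978). On interpretation of interactions. *Memory & Cognition*, 6.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16.

McLennan, A. (2002). Ordinal efficiency and the polyhedral separating hyperplane theorem. *Journal of Economic Theory*, 105.

Morzywołek, P., Gilbert, P. B. and Luedtke, A. (2025). Inference on variable importance for treatment effect heterogeneity: Shapley values and beyond. arXiv:2510.18843.

Murty, K. G. and Kabadi, S. N. (1987). Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39.

Rogers, L. C. G. (1994). Equivalent martingale measures and no-arbitrage. *Stochastics and Stochastics Reports*, 51.

Roth, J. and Sant'Anna, P. H. C. (2023). When is parallel trends sensitive to functional form? *Econometrica*, 91.

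Sanchez-Becerra, A. (2023). Robust inference for the treatment effect variance in experiments using machine learning. arXiv:2306.03363.

Scott, D. (1964). Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yu, F. (2026). A variance-based test for heterogeneous treatment effects. arXiv:2607.17451.

Ziersen, S. C. and Martinussen, T. (2024). Variable importance measures for heterogeneous treatment effects with survival outcome. arXiv:2412.11790.

## A Derivation of the policy characterisations

### A.1 Proof of Theorem 1

The function $r^g$ is the orthogonal projection of $\tau^g$ onto the closed subspace $H_s$. Hence, over the ball $\mathcal B=\{h\in H_s:\|h\|\le c\}$,

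$$\max_{h\in\mathcal B}\langle h,\tau^g\rangle=c\,\Theta_s(g)^{1/2}.$$

This shows that (2) is necessary.

Conversely, assume (2) and fix $g_1,\dots,g_m\in\mathcal G$. As $h$ ranges over the weakly compact set $\mathcal B$, the vectors $(\langle h-u,\tau^{g_j}\rangle)_{j\le m}$ form a compact convex subset of $\mathbb R^m$. Suppose it misses the nonnegative orthant. Strict separation then gives a probability vector $w$ such that $g=\sum_jw_jg_j\in\mathcal G$ has $\max_{h\in\mathcal B}\langle h-u,\tau^g\rangle<0$. This contradicts (2). The weakly closed sets $\{h\in\mathcal B:\langle h-u,\tau^g\rangle\ge0\}$ therefore have the finite intersection property, and so have a common point.

For (a), take $u=\delta$ and $c=1$. Then (2) is equivalent to $\delta\le\sqrt{\Lambda_s^*}$. If $g^*$ attains a positive infimum, an optimal $h$ satisfies

$$\langle h,r^{g^*}\rangle\ge\sqrt{\Lambda_s^*}\,\tau_p^{g^*}=\|r^{g^*}\|.$$

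This is equality in the Cauchy–Schwarz inequality, which determines $h$.

For (b), take $c=\psi^{-1/2}\|u\|$. The maximum of $\langle u,\tau^g\rangle$ over the unit ball of $H_{s'}$ is $\Theta_{s'}(g)^{1/2}$. So (2) holds for all $u\in H_{s'}$ exactly when $\psi\Theta_{s'}\le\Theta_s$ on $\mathcal G$. ∎

### A.2 Proof of Theorem 2

(a) Suppose (ii) holds. For small $\epsilon$, the policies $1/2\pm\epsilon h$ give distinct, stochastically ordered outcome laws. By the quantile coupling, every strictly increasing scale has a larger mean under the first. Thus $\langle h,r^g\rangle>0$, and (i) fails.

Suppose (ii) fails. The space $V=\{\Gamma_h:h\in H_s\text{ bounded}\}$ is finite dimensional and consists of bounded right-continuous functions. Each nonzero member is negative somewhere, hence on an interval. Fix a norm $|\cdot|$ on $V$. By compactness of its unit sphere, for some $c>0$,

$$\int\log\{1+e^{-\Gamma(t)}\}e^{-|t|}\,dt\ \ge\int\max\{-\Gamma(t),0\}e^{-|t|}\,dt\ \ge\ c|\Gamma| .$$

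The left side therefore has a minimiser $\Gamma^*\in V$. Define the bounded, strictly increasing scale

$$g(y)=\int_{-\infty}^y\frac{e^{-|t|}}{1+e^{\Gamma^*(t)}}\,dt .$$

By Fubini's theorem and the first-order condition, $\langle h,\tau^g\rangle=\int\Gamma_h\,dg=0$ for every bounded $h\in H_s$. Taking $h=r^g$ gives $\Theta_s(g)=0$.

(b) By Helly's selection theorem and dominated convergence, $\Theta_s$ has a minimiser $g_0\in\mathcal G$. Differentiating along the segment from $g_0$ to $g$ gives $\langle r^{g_0},\tau^g\rangle\ge\Theta_s(g_0)$. If $\Theta_s(g_0)>0$, take $h=r^{g_0}$. Otherwise $\langle h,\tau^{g_0}\rangle=0$ for all $h\in H_s$. ∎

## B Estimator asymptotic distribution

Expectations of suprema are outer expectations where necessary.

### B.1 The empirical process and remainder terms

Call a class of functions *regular* if it is uniformly bounded and its $L_2(P)$ bracketing entropy at radius $\epsilon$ is at most $C/\epsilon$. Sums and products of regular classes are regular. We use two results from van der Vaart and Wellner (1996).

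First, the nondecreasing functions from $\mathbb R$ to $[0,1]$ satisfy this entropy bound under every probability measure, with an absolute constant (their Theorem 2.7.5). Second, their Lemma 3.4.2 gives, for a regular class whose members have norm at most $\delta$,

$$E\sup_q|(P_n-P)q|\le C\{(\delta/n)^{1/2}+(n\delta)^{-1}\}. \tag{3}$$

Let $\kappa_z$ be a signed kernel of total variation at most $M$. If $l\le g\le u$, then

$$\Big|\int g\,d\kappa_z-\int l\,d\kappa_z\Big|\le\int(u-l)\,d|\kappa_z|.$$

The right side has squared norm at most $M\int(u-l)^2\,d\bar\kappa$, where $\bar\kappa=E|\kappa_Z|$ has mass at most $M$. Bracketing under $\bar\kappa$ shows that $\{\int g\,d\kappa_z:g\in\mathcal G\}$ is regular, with constants depending only on $M$. This covers $\varphi^g$, $\tau^g$ and $\tau_s^g$. By (B3), it also covers their estimates, given the training folds.

**Lemma 6.** *Let $\{q_j\}$ be regular, with $\|q_j\|\le C\rho_j$, and let $c>0$. For $T\ge1$, with probability at least $1-C'T^{-3/2}$,*

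$$|(P_n-P)q_j|\le c(\rho_j^2+T^2n^{-2/3})\quad\text{for all }j .$$

*Proof.* Put $\delta=Tn^{-1/3}$. For $i\ge0$, (3) bounds the expected supremum over $\rho_j\le2^i\delta$ by a constant times $(2^i\delta/n)^{1/2}$. By Markov's inequality, this supremum exceeds $c4^{i-1}\delta^2$ with probability at most a constant times $(2^iT)^{-3/2}$. Sum over $i$, and for each $j$ use the least $i$ with $\rho_j\le2^i\delta$. ∎

Extend the notation by linearity to

$$\mathcal F=\{bg-b'g':g,g'\in\mathcal G,\ 0\le b,b'\le2/a_0\}\supseteq\mathcal G.$$

Conditions (B1) and (B2) carry over to $\mathcal F$. Put

$$\ell^f=(\varphi^f-\tau_s^f)^2-(\varphi^f-\tau^f)^2=r^f(2\varphi^f-\tau^f-\tau_s^f),$$

so that $P\ell^f=\Theta_s(f)$ and $\|\ell^f\|\le C\,\Theta_s(f)^{1/2}$.

**Lemma 7.** *Uniformly over $f\in\mathcal F$, we have $\hat\Theta_s(f)=P_n\ell^f+o_P(n^{-1/2})$ and $P_n\hat\varphi^f=P_n\varphi^f+o_P(n^{-1/2})$.*

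*Proof.* Work within one fold and condition on its training data. The pseudo-outcome bias is

$$R^f=E(\hat\varphi^f|X)-\tau^f=(\hat\pi-\pi)\{e_1^f/\hat\pi+e_0^f/(1-\hat\pi)\}.$$

Expanding the squares, as in Appendix B of Hines et al. (2022), gives

$$P\hat\ell^f-\Theta_s(f)=\|\hat\tau_s^f-\tau_s^f\|^2-\|\hat\tau^f-\tau^f\|^2+2\langle\hat\tau^f-\hat\tau_s^f,R^f\rangle. \tag{4}$$

Both (4) and $PR^f$ are uniformly $o_P(n^{-1/2})$.

The classes $\{\hat\ell^f-\ell^f\}$ and $\{\hat\varphi^f-\varphi^f\}$ are regular, and their largest norm is $o_P(1)$. Apply (3) with $\delta$ equal to the larger of that norm and $n^{-1/4}$. The empirical process terms are then uniformly $o_P(n^{-1/2})$ as well. ∎

### B.2 Stationary points

Lemma 7 and (3) show that $\inf_gP_n\hat\varphi^g\ge a_0/2$ with probability tending to one. On this event, $\mathcal F$ contains $\hat{\mathcal C}$ and all differences of its members. Lemmas 6 and 7, with $\rho_f^2=\Theta_s(f)$, give

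$$\hat\Theta_s(f)\ge\tfrac12\Theta_s(f)-O_P(n^{-2/3})-o_P(n^{-1/2})\ge-o_P(n^{-1/2})$$

uniformly on $\mathcal F$. Hence, uniformly over $f\in\hat{\mathcal C}$,

$$\hat\Theta_s(f)-\hat\Theta_s(\hat f)=2\hat Q(\hat f,f-\hat f)+\hat\Theta_s(f-\hat f)\ge-2\eta_n-o_P(n^{-1/2}).$$

That is,

$$\hat\Lambda_s^*=\inf_{g\in\mathcal G}\hat\Lambda_s(g)+o_P(n^{-1/2}). \tag{5}$$

For the iteration count, (B3) gives $|\hat\Theta_s|\le C_0$ on $\mathcal F$, for a constant $C_0\ge1$. If Algorithm 1 does not stop at Step 3, moving a fraction $1/(nC_0)$ of the way to $f'$ lowers the objective by at least $1/(n^2C_0)$. Step 4 is therefore used at most $2C_0^2n^2$ times.

### B.3 Proof of Theorem 3

Give $\mathcal G$ the pseudometric $\|g(Y)-g'(Y)\|$. It is compact by Helly's theorem. By (B0) and (B3), the maps $g\mapsto\Lambda_s(g)$ and $g\mapsto\phi^g\in L_2(P)$ are Lipschitz. Thus $\mathcal G^*$ is nonempty and compact. The class $\{\phi^g\}$ is regular and has mean zero. Lemma 7 and a Taylor expansion give, uniformly on $\mathcal G$,

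$$\hat\Lambda_s(g)=\Lambda_s(g)+P_n\phi^g+o_P(n^{-1/2}). \tag{6}$$

(a) By (5) and (6), $\Lambda_s(\hat g)\to\Lambda_s^*$ in probability. By compactness, the distance from $\hat g$ to a nearest point $\tilde g\in\mathcal G^*$ is $o_P(1)$. Applying (3) to differences $\phi^g-\phi^{g'}$ gives $P_n\phi^{\hat g}=P_n\phi^{\tilde g}+o_P(n^{-1/2})$. Since $\Lambda_s(\hat g)\ge\Lambda_s^*$, (6) yields

$$\hat\Lambda_s^*\ge\Lambda_s^*+\inf_{g\in\mathcal G^*}P_n\phi^g+o_P(n^{-1/2}).$$

Restricting the infimum in (5) to $\mathcal G^*$ gives the reverse inequality. The infimum is $O_P(n^{-1/2})$ by (3).

(b) Let $dP_t=(1+tS)dP$, with $S$ bounded and of mean zero. The regression functions under $P_t$ and $P$ differ by $O(t)$, uniformly in $g$. Apply (4) and the formula for $R^g$ with $P_t$ as the true law and the regressions under $P$ as working models. This shows that the value of $\Lambda_s(g)$ under $P_t$ is

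$$\Lambda_s(g)+tE(\phi^gS)+O(t^2),$$

uniformly in $g$. The two inequalities used in (a) now show that $\Lambda_s^*$ has derivative $E(\phi^{g^*}S)$ at $t=0$. Such scores are dense in the nonparametric tangent space, so $\phi^{g^*}$ is the efficient IC. By (a), it is the IC of $\hat\Lambda_s^*$.

(c) Let $g_0$ minimise $\|\phi^g\|$ over $\mathcal G^*$, with minimum $\sigma_0>0$. Applying (3) to the squared estimated ICs gives $\hat\sigma=\|\phi^{\hat g}\|+o_P(1)\ge\sigma_0-o_P(1)$. By (a),

$$n^{1/2}(\hat\Lambda_s^*-\Lambda_s^*)\le n^{1/2}P_n\phi^{g_0}+o_P(1).$$

The right side converges in law to $N(0,\sigma_0^2)$, which proves the coverage claim. ∎

## C Testing rates

This appendix proves Theorem 4.

### C.1 The upper bound

Split the data into halves of size $m=\lfloor n/2\rfloor$, with sample means $P_{m,1}$ and $P_{m,2}$. Let $\chi^g=2(2A-1)g(Y)$, so that $E(\chi^g|X)=\tau^g$.

Let $v_x=N1_{\{x\}}-1\in H_p$. Then $\langle v_x,h\rangle=h(x)$ for $h\in H_p$. For independent copies $X$ and $X'$,

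$$E\|v_X\|^2=E\langle v_X,v_{X'}\rangle^2=N-1.$$

Define

$$\hat r_j^g=P_{m,j}(\chi^gv_X),\qquad \xi_j^g=\hat r_j^g-r^g,\qquad B(f,g)=\langle\hat r_1^f,\hat r_2^g\rangle .$$

We claim that with probability at least $7/8$, for all $f,g\in\mathcal G$ and $j=1,2$,

$$|\langle\xi_1^f,\xi_2^g\rangle|\le\Delta,\qquad|\langle r^f,\xi_j^g\rangle|\le\Theta_p(f)/8+\Delta, \tag{7}$$

where $\Delta=C_1(\sqrt N+k)/n$ and $C_1$ is absolute.

For the first bound, bilinearity reduces the supremum to indicators of half-lines. Symmetrise each half with independent Rademacher signs, and order each half by decreasing $Y$. The expected supremum is then at most

$$\frac4{m^2}E\max_{I,J}\Big|\sum_{i\le I,\,j\le J}\epsilon_i\epsilon_j'a_{ij}\Big|,\qquad|a_{ij}|=4|\langle v_{X_i},v_{X_j'}\rangle| .$$

Given the data, Doob's $L_2$ inequality, applied once in each index, bounds the second moment of the maximum by $16\sum a_{ij}^2$. So the display is at most $64\sqrt N/m$, and Markov's inequality applies.

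For the second bound, the same argument with one index gives $E\sup_g\|\xi_j^g\|^2\le CN/m$. Since

$$|\langle r^f,\xi_j^g\rangle|\le\Theta_p(f)/8+2\|\xi_j^g\|^2,$$

this suffices when $N\le n^{1/3}$. Otherwise use $\langle r^f,\xi_j^g\rangle=(P_{m,j}-P)(r^f\chi^g)$. These products form a regular class with absolute constants, and $\|r^f\chi^g\|\le2\Theta_p(f)^{1/2}$. Lemma 6 gives a remainder of order $n^{-2/3}=k/n$. This proves (7).

On the event (7),

$$|B(g,g)-\Theta_p(g)|\le\Theta_p(g)/4+3\Delta .$$

Reject when $\inf_gB(g,g)>3\Delta$. Under $H_0$ this does not happen on (7). If $\Lambda_p^*>128\Delta$, then $\inf_g\Theta_p(g)\ge\Lambda_p^*/16>8\Delta$, and the test rejects on (7).

For a single known scale, $\langle r^g,\xi_j^g\rangle$ has variance at most $4\Theta_p(g)/m$. Chebyshev's inequality then gives (7) with $\Delta$ of order $\sqrt N/n$.

It remains to construct the reallocation. The form $B$ depends on scales only through their values at the observed outcomes. These vectors of values form a compact convex set. Apply Brouwer's theorem to the map that subtracts from $f$ the vector representing $B(f,\cdot)$ and projects back onto this set. A fixed point $\hat f$ satisfies $B(\hat f,g)\ge B(\hat f,\hat f)$ for all $g$. Put $\hat h=\hat r_1^{\hat f}$. On (7), when $\Lambda_p^*>128\Delta$,

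$$\langle\hat h,\tau^g\rangle=B(\hat f,g)-\langle r^{\hat f},\xi_2^g\rangle-\langle\xi_1^{\hat f},\xi_2^g\rangle\ge\tfrac58\Theta_p(\hat f)-5\Delta>0 .$$

### C.2 The lower bound of order $\sqrt N/n$

Take $Y^0=0$ and $Y^1|X=x\sim\mathrm{Bernoulli}(1/2+\eta\sigma_x)$. All scales in $\mathcal G$ agree on this outcome, so the argument covers a known scale too. Pair the strata and give each pair opposite random signs $\sigma_x$, independently across pairs. Set $\sigma_x=0$ on any leftover stratum. Then $\Lambda_p^*\ge2\eta^2$.

Relative to $\eta=0$, the mixture has chi-squared divergence at most

$$\cosh(4n\eta^2/N)^{N/2}-1\le\exp(4n^2\eta^4/N)-1 .$$

For $\eta^2=\sqrt N/(16n)\le1/16$, this is $e^{1/64}-1$. Every test then has error probabilities summing to more than $1/4$.

### C.3 The cost of an unknown scale

We may assume that $k$ exceeds a large absolute constant, since otherwise C.2 suffices.

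**The laws.** Let $q=\lfloor k/8\rfloor$ and $L=2q+2$, and fix $0<y_1<\dots<y_L=1$. Group the strata into $L$ blocks. Blocks $2,\dots,L-1$ contain $\lfloor N/(4q)\rfloor$ strata each, so their probabilities lie in $[1/(8q),1/(4q)]$. Blocks 1 and $L$ share the rest, each with probability at least $1/5$.

In block $j$, let $Y^1$ equal $y_j$ or 1, with probability $1/2$ each. Let $Y^0=y_1$ with probability $b_j$, and $Y^0=0$ otherwise. For $\theta\in[-1,1]^q$ and $\eta=(q/n)^{1/2}$, set

$$b_1=\tfrac14,\qquad b_{2i}=\tfrac14+\frac{i}{2(q+1)},\qquad b_{2i+1}=b_{2i}+\eta\theta_i,\qquad b_L=\tfrac34 ,$$

where $1\le i\le q$. Since $n\ge512q^3$, we have $\eta\le1/\{2(q+1)\}$, and all $b_j$ lie in $[1/4,3/4]$. The CATE in block $j$ is

$$\tau^g(j)=\tfrac12+\tfrac12g(y_j)-g(y_1)b_j\ge\tfrac14 ,$$

so these laws belong to the model.

If all $\theta_i\ge0$, then $b$ is nondecreasing. A scale with $g(y_j)=b_j+1/4$ then has constant CATE, so $H_0$ holds.

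Suppose instead that $\theta_i=-J^{-2}$ for at least $q/3$ indices, where $J\ge1$. Consider any $g\in\mathcal G$.

- If $g(y_1)\le1/4$, then $\tau^g(L)-\tau^g(1)=1/2-g(y_1)\ge1/4$.
- If $g(y_1)>1/4$, monotonicity of $g$ gives $\tau^g(2i+1)-\tau^g(2i)\ge\eta/(4J^2)$ at each of those indices.

Two blocks of probability at least $w$ whose CATEs differ by $D$ contribute at least $wD^2/2$ to the variance. Since $\tau_p^g\le1$, the two cases together give

$$\Lambda_p^*\ge c\,\eta^2/J^4=c\,q/(nJ^4). \tag{8}$$

**The priors.** Let $J=\lceil2\log_2(15q)\rceil$. Let $x_0,\dots,x_J$ be the extremal points in $[0,1]$ of $T_J(1-2x)$, where $T_J$ is the Chebyshev polynomial. Let $w_l$ be the Lagrange weights for extrapolating from these points to $-J^{-2}$. They sum to one and alternate in sign, so

$$\sum_l|w_l|=T_J(1+2J^{-2})\le\cosh2<4 .$$

Thus $W=\sum_lw_l^+<5/2$. Define the probability measures

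$$\nu_0=W^{-1}\sum_lw_l^+\delta_{x_l},\qquad\nu_1=W^{-1}\Big(\delta_{-J^{-2}}+\sum_lw_l^-\delta_{x_l}\Big).$$

Their moments agree up to order $J$. Draw the $\theta_i$ independently from one of them. Under $\nu_0$ the null holds. Under $\nu_1$ the atom at $-J^{-2}$ has mass above $0.4$, so (8) holds with probability at least $0.9$, because $q$ is large.

**Distance between the mixtures.** Condition on all covariates and treatments. Under either prior the blocks are independent, and only the control outcomes in blocks $2i+1$ have different laws.

If such a block has $m$ controls, their likelihood ratio against $\theta_i=0$ is $\prod_{l\le m}(1+\eta\theta_i\zeta_l)$, where

$$\zeta_l=\frac{1(Y_l=y_1)-b_{2i}}{b_{2i}(1-b_{2i})}.$$

Under $\theta_i=0$, the $\zeta_l$ are independent with mean zero and variance at most $16/3$. Expand the product into orthogonal terms. Those of degree at most $J$ cancel between the two mixtures, and the higher moments of the priors differ by at most 2. The squared total variation distance for this block is therefore at most

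$$\sum_{j>J}\binom mj(16\eta^2/3)^j .$$

Now $m$ is binomial with mean at most $n/(8q)$, so $E\binom mj\le\{n/(8q)\}^j/j!$. The display thus has expectation at most $\sum_{j>J}1/j!\le2^{1-J}$.

By Jensen's inequality and subadditivity over blocks, the two mixtures are within $q\,2^{(1-J)/2}<0.1$ in total variation. At the separation in (8), every test therefore has error probabilities summing to at least $0.8$. Since $q/J^4\ge c\,k/\log^4(2k)$, combining this with C.2 completes the proof. ∎

## D Scale-free rankings

We prove Proposition 5. Let $M$ be a symmetric rational $L\times L$ matrix. Take $X_1$ and $X_2$ independent and uniform on $\{\pm1,\dots,\pm L\}$, and let $Y^0=0$. For $t=1,\dots,L$, set

$$P(Y^1\ge t|x)=1-\frac t{L+1}+\epsilon\{\mathrm{sgn}(x_1)(M+I)_{|x_1|,t}+\mathrm{sgn}(x_2)(M-I)_{|x_2|,t}\}.$$

This is a valid law for $\epsilon^{-1}=4(L+1)(1+\max_{i,j}|M_{ij}|)$. A scale corresponds to its increments $w_t=g(t)-g(t-1)\ge0$. The CATE is additive in the two covariates, so

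$$\Theta_1(g)-\Theta_2(g)=\frac{\epsilon^2}L\{|(M+I)w|^2-|(M-I)w|^2\}=\frac{4\epsilon^2}L\,w^\top Mw .$$

The ranking therefore holds on all scales exactly when $w^\top Mw\ge0$ for all $w\ge0$. Deciding this property, copositivity, is co-NP-complete (Murty and Kabadi, 1987). Conversely, for any rational table, $\Theta_1-\Theta_2$ is a quadratic form in $w$ that is computable in polynomial time. The ranking problem is thus an instance of copositivity, and lies in co-NP.

Finally, take $M=(L-\tfrac12)I-\mathbf 1\mathbf 1^\top$. If $w\ne0$ has a zero entry, then $(\mathbf 1^\top w)^2\le(L-1)|w|^2$, so $w^\top Mw>0$. For the original outcome, $w=\mathbf 1$ and $w^\top Mw=-L/2$. ∎
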